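# Symmetric Gaussian Multiple Access with Correlated Strictly Causal States: The Noiseless Capacity-Distortion Region and the Logarithmic Cost of Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies joint state and message communication over a symmetric two-user Gaussian multiple access channel without feedback. Each encoder observes, strictly causally, one of two additive interferences with correlation $\rho\in(0,1)$. When the interferences are the only noise, we determine the capacity-distortion region with common and private messages under squared error. Its private sum rate improves on the region of Li, Andrei, Mönich and Boche by at least a factor $1+\rho$ in power. When independent receiver noise of variance $N\to0$ is added and the distortion constraint is loose, the sum capacity falls below its noiseless value by $\Theta(1/\log(1/N))$. The converse covers nonlinear codes, and its constant matches that of a linear scheme as $\rho\to0$. It rests on a dimension-free consequence of near equality in the entropy power inequality.

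## I. Introduction

Capacity-distortion (C-D) trade-offs describe how much data a channel can carry when its receiver must also estimate the state [1], [2]. Li, Andrei, Mönich and Boche [3] give an achievable region for the multiple access channel (MAC) with arbitrarily correlated side information at the transmitters (SI-T). Their encoders quantize past observations and send the indices with the messages. The region is enlarged by simultaneous decoding in [4]. Lapidoth and Ni [5] find the exact region for nearly lossless state recovery when the causal SI-T consists of independent common and private components.

Without an estimation task, Lapidoth and Steinberg show that a common strictly causal state can increase the sum capacity, and they solve the Gaussian MAC whose noise is that state [6]. Independent strictly causal states can enlarge the capacity region but not the sum capacity [7], [8]. These two cases leave out observations that are dependent but have no common part, which is the situation in the sensor networks of [3].

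In this paper, we treat the symmetric Gaussian version of that case. We first determine the C-D region when there is no receiver noise. It is strictly larger than the region of [3]. We then show that the sum capacity has a logarithmic singularity at zero noise: noise of variance $N$ costs order $1/\log(1/N)$. The cost is $O(N)$ for independent states and $O(\sqrt N)$ for a common state, so the effect occurs only between the two previously studied cases. To our knowledge, both results are new.

The coding scheme is a form of Schalkwijk–Kailath coding [9], which was applied to a common state in [6]. We concatenate it with an outer code, as in [10]. The noiseless converse uses maximal correlation, as in [11]. Linear feedback codes are known to be sensitive to noise [12], and the main work here is to exclude a nonlinear remedy. For this we condition on a variable that makes the states independent, as in [13], and examine Blachman's proof [14] of the entropy power inequality (EPI) at many noise levels. One step uses a Hermite expansion in the manner of Brown [15]. The idea that near equality in the EPI forces local covariances to be nearly deterministic appears in Eldan and Mikulincer [16], whose stability theorems concern log-concave laws. Our argument needs no such assumption.

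*Notations:* Logarithms are natural, and $\mathsf C(x)=\frac12\ln(1+x)$. For random vectors, $\langle X,Y\rangle=\mathbb E[X^TY]$ and $\|X\|^2=\langle X,X\rangle$. The identity matrix is $\mathbf I$, the Frobenius norm is $|\cdot|_F$, and $\succeq$ is the positive semidefinite order.

## II. Channel Model

The state $S_i=(S_{1,i},S_{2,i})$ is an i.i.d. pair of jointly Gaussian variables with zero means, unit variances and correlation $\rho\in(0,1)$. The decoder receives

$$Z_i=X_{1,i}+X_{2,i}+S_{1,i}+S_{2,i}+\sqrt N\,\Xi_i, \tag{1}$$

where $N\ge0$ and the $\Xi_i$ are i.i.d. standard Gaussian, independent of the states and messages.

The messages $M_0,M_1,M_2$ are independent and uniform, with rates $R_0,R_1,R_2$. Encoder $q\in\{1,2\}$ chooses $X_{q,i}$ as a function of $(M_0,M_q,S_q^{i-1})$. For every value of its messages, its expected energy over $n$ channel uses is at most $nP$, where $P>0$. This is the Gaussian counterpart of the strictly causal model of [3, Remark 1] without feedback.

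The distortion is $d(s,\hat s)=\frac12\sum_q(s_q-\hat s_q)^2$. The C-D region $\mathcal C(D)$ is the closure of the set of rate triples attainable with vanishing error probability and $\limsup_n\frac1n\sum_i\mathbb E\,d(S_i,\hat S_i)\le D$. Let $C_\Sigma(D,N)$ be the largest $R_1+R_2$ in $\mathcal C(D)$.

We write

$$S_\pm=S_1\pm S_2,\qquad Q=\operatorname{Var}S_+=2(1+\rho),\qquad \bar\rho=1-\rho,\qquad b=1+P.$$

The variables $S_+$ and $S_-$ are independent.

## III. Main Results

Define

$$R_s(D)=\max\Big\{0,\frac12\ln\frac{\bar\rho}{2D}\Big\},\qquad D_{\min}=\frac{\bar\rho}{2b}.$$

**Theorem 1.** *Let $N=0$. For $D>D_{\min}$, the region $\mathcal C(D)$ consists of the nonnegative triples that satisfy, for some $\gamma\in[0,P]$,*

$$\begin{aligned}R_1+R_2+R_s(D)&\le\mathsf C(\gamma),\\ R_0+R_1+R_2+R_s(D)&\le\mathsf C\Big(\gamma+\frac{2(P-\gamma)}{1+\rho}\Big).\end{aligned}\tag{2}$$

*For $D<D_{\min}$ it is empty.*

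In particular, $C_\Sigma(D,0)=\mathsf C(P)-R_s(D)$ for $D>D_{\min}$.

For the noisy channel, let $\ell(\rho)$ be the unique positive solution of

$$\sqrt{\frac{\ell}{\rho\bar\rho^{\,3}}}+11\Big(\frac{\ell}{\bar\rho}\Big)^{1/4}=\sqrt{\bar\rho}. \tag{3}$$

**Theorem 2.** *For fixed $\rho\in(0,1)$, $P>0$ and $D>\bar\rho/2$, as $N\to0$,*

$$\frac{\ell(\rho)-o(1)}{\ln(1/N)}\le 1-\frac{C_\Sigma(D,N)}{\mathsf C(P)}\le\frac{\ln(1+\rho)+o(1)}{\ln(1/N)}. \tag{4}$$

*Moreover, $\ell(\rho)/\ln(1+\rho)\to1$ as $\rho\to0$.*

The proofs are given in Sections V and VI. In the coding scheme, both encoders apply the same volume-preserving causal linear map to their own interference. This shrinks the total interference in one direction and expands it in the others. The private messages are sent in the shrunken direction.

Receiver noise limits the useful shrinkage, so a fraction of about $\ln b/\ln(1/N)$ of the directions must carry messages. The two signals are independent in these directions, and each such direction loses $\frac12\ln(1+\rho)$ nats. A nonlinear code could instead hide its messages in fine structure, such as a lattice. The converse shows that it then pays a loss of the same order through the EPI.

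The following bound permits a comparison with [3].

**Proposition 1.** *Evaluate the strictly causal region of [3] on (1), with the power constraints imposed on its inputs. Every point satisfies*

$$R_1+R_2\le\mathsf C\Big(\frac{2P}{Q+N}\Big). \tag{5}$$

*If $N=0$, every point satisfies $R_1+R_2\le\mathsf C\big(P/(1+\rho)\big)-R_s(D)$.*

*Proof.* In the notation of [3], put $\Theta=(W_1,W_2,U_1,U_2)$, $T=(T_1,T_2)$ and $V=(V_1,V_2)$. The constraints on $R_1'+R_2'$, on $R_1''+R_2''$ and on the two sums of description rates give

$$\begin{aligned}R_1+R_2&\le I(\Theta;T,Z|U)-I(T;S|Z)-I(V;S|U,\Theta,T,Z)\\&\le I(\Theta;Z|U)-I(T,V;S|U,\Theta,Z).\end{aligned}$$

The second step uses $I(T;S|Z)=I(T;S,U,\Theta|Z)$. The inputs are independent given $U$, which yields (5). If $N=0$, then $(U,\Theta,Z)$ is independent of $S_-$. The subtracted term is therefore at least $I(S_-;\hat S)$. This is at least $R_s(D)$, since $S_-$ has variance $2\bar\rho$ and is estimated with mean squared error at most $4D$. ∎

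**Remark 1.** Both endpoints of the correlation range behave differently from (4). Suppose there is no distortion constraint. For $\rho=0$, the sum capacity is $\mathsf C(2P/(2+N))=\mathsf C(P)-O(N)$ [7]. For $\rho=1$, evaluate the inner bound of [6] with private powers $2b\sqrt N$ and a description of $S_+$ with additive Gaussian noise of variance $\sqrt N$. For small $N$, this gives a sum rate of at least

$$\mathsf C\Big(\frac{4P-4b\sqrt N}{4+N}\Big)-\mathsf C(\sqrt N)=\mathsf C(P)-O(\sqrt N).$$

## IV. Examples and Applications

Both examples use Lemma 1 of Section V and impose no distortion constraint.

### A. Noisy Sensors of One State

Let $Z=X_1+X_2+S_0$ with $S_0$ standard Gaussian. Each encoder observes $S_0$ strictly causally, through its own independent Gaussian noise of variance $\sigma^2>0$. Write $S_0$ as its conditional mean given both observations plus an independent error. After scaling, this is (1) with

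$$\rho=\frac1{1+\sigma^2},\qquad \nu:=\frac NQ=\frac{\sigma^2}2.$$

Put $p=P/(1+\nu)$ and $s=p/(1+\rho)$, so that the bound (5) is $\mathsf C(s)$. In Lemma 1, take $x_T=1+p$ and $p_T=0$. For $j<T$, take $x_j=(1+p)^{-1/(T-1)}$ and divide the remaining power equally. Expanding (7) gives the sum rate

$$\mathsf C(s)+\frac{s}{2T(1+s)}\Big[\frac{\omega(p)}{1+\nu}-\omega(s)\Big]+O(T^{-2}),\qquad \omega(z)=\frac{(1+z)\ln(1+z)}z-1.$$

Since $\omega(z)\sim z/2$ as $z\to0$, the bracket is positive for small $P$ whenever $\nu<\rho$, that is, whenever $\sigma^2<1$. The region of [3] is thus strictly suboptimal at low power whenever the sensor signal-to-noise ratio exceeds 0 dB.

### B. Many Encoders

Consider $J$ encoders with private messages, unit-variance interferences of pairwise correlation $\rho$, and $N=0$. The total interference has variance $Q_J=J(1+(J-1)\rho)$.

The covariance bound in Section VI-A shows that the sum of the inputs has average variance at most $PQ_J$. Hence $\sum_qR_q\le\mathsf C(P)$. Time sharing the first subchannel of Section V, with $\gamma=P$, achieves this whole simplex. Without SI-T the sum capacity is $\mathsf C\big(P/(1+(J-1)\rho)\big)$. The multiplicative gain is therefore unbounded in $J$ for every fixed $\rho\in(0,1)$.

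## V. Proof of Achievability

**Lemma 1.** *Let $x_j>0$ and $p_j\ge0$, for $j=1,\dots,T$, satisfy*

$$\prod_jx_j=1,\qquad\sum_j(x_j+p_j)\le Tb. \tag{6}$$

*Then each frame of $T$ uses of (1) can be converted into $T$ parallel Gaussian MACs. The $j$-th has noise variance $Qx_j+N$ and power $p_j$ per encoder. In particular, without a distortion constraint the sum rate*

$$\frac1T\sum_j\mathsf C\Big(\frac{2p_j}{Qx_j+N}\Big) \tag{7}$$

*is achievable.*

*Proof.* By the geometric mean decomposition [17], any positive numbers with product one are the singular values of a real lower triangular matrix with unit diagonal. Let $G$ be such a matrix with singular values $\sqrt{x_j}$. In each frame, encoder $q$ sends

$$X_q=(G-\mathbf I)S_q+V_q, \tag{8}$$

where $S_q\in\mathbb R^T$ is its state in that frame and $V_q$ is chosen before the frame begins. This is strictly causal. Its expected energy is $\sum_jx_j-T+\|V_q\|^2$. The output is $V_1+V_2+GS_++\sqrt N\,\Xi$. An eigenbasis of $GG^T$ gives the parallel channels. ∎

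For Theorem 1, fix $\gamma\in(0,P]$ and rates that satisfy (2) strictly. Choose $R_s'>R_s(D)$ so that (2) remains strict with $R_s'$ in place of $R_s(D)$. Set

$$x_1=(1+\gamma)^{1-T},\quad p_1=P,\qquad x_j=1+\gamma,\quad p_j=P-\gamma\quad(j\ge2).$$

These values satisfy (6). Transmission takes $B+1$ blocks of $m$ frames each.

### A. Codebook Generation

The encoders time share subchannel 1. On the other subchannels they send identical codewords. We use point-to-point Gaussian codes with vanishing maximal error probability. As $T\to\infty$, the two available rates per channel use tend to

$$\mathsf C(\gamma)\qquad\text{and}\qquad\mathsf C\Big(\frac{4(P-\gamma)}{Q(1+\gamma)}\Big). \tag{9}$$

Their sum is the second bound in (2).

We also fix a Wyner–Ziv code of rate $R_s'$ for $S_1$ with decoder side information $S_+$. Since $\operatorname{Var}(S_1|S_+)=\bar\rho/2$, the Gaussian Wyner–Ziv rate-distortion function is $R_s(\cdot)$ [18]. The code can therefore have distortion strictly below $D$.

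### B. Encoding

Subchannel 1 carries the private messages and encoder 1's Wyner–Ziv index from the preceding block. The other subchannels carry the common message, and any excess of it is placed on subchannel 1. By (2) and (9), this allocation is possible for large $T$. The inputs are formed by (8).

### C. Decoding

The decoder recovers the codewords and computes $S_+=G^{-1}(Z-V_1-V_2)$ in every frame. In the first $B$ blocks, it obtains $\hat S_1$ from the Wyner–Ziv code and sets $\hat S_2=S_+-\hat S_1$. In the last block it outputs zero. Finally, it projects each $\hat S_q^n$ onto the ball of radius $2\sqrt n$.

### D. Analysis

The error probability vanishes as $m\to\infty$. Under correct decoding, the two estimates have equal squared error in the first $B$ blocks before projection. With probability tending to one, the true sequences lie in the ball, and projection does not increase the error. Projection also makes the normalized squared error uniformly integrable, so events of vanishing probability contribute vanishing distortion. The last block is negligible for large $B$.

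For $D>D_{\min}$, zero rates satisfy (2) strictly with $\gamma=P$. By concavity in $\gamma$, every point of (2) is then a limit of strict points. This proves achievability in Theorem 1.

For Theorem 2, take $x_j=b$ and $p_j=0$ for $j\ge2$, together with $x_1=b^{1-T}$ and $p_1=b-x_1$. Let $T$ be the largest integer for which $x_1\ge N\ln(1/N)$. Then $T\sim\ln(1/N)/\ln b$, $x_1\to0$ and $N/x_1\to0$. The rate (7) equals

$$\frac1{2T}\Big(\ln\frac{2b}{Qx_1}+o(1)\Big)=\mathsf C(P)-\frac{\ln(1+\rho)+o(1)}{2T}.$$

After removing the codewords, the decoder estimates $S_+$ with squared error at most $Q+TN$ per frame, and estimates $S_-$ by zero. The distortion tends to $\bar\rho/2<D$. This proves the right inequality in (4).

## VI. Proof of Converse

We use four standard facts. Here $\zeta$ is an independent standard Gaussian vector, and all random vectors have finite second moments.

- **Mehler's formula.** Let $A,A'$ be jointly Gaussian standard vectors with cross-covariance $r\mathbf I$. If $f=\sum_mf_m$ is the decomposition of a square-integrable function by Hermite degree, then $\mathbb E[f(A)|A']=\sum_mr^mf_m(A')$.
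- **De Bruijn's identity** [19]. For $t>0$, $\;t\frac d{dt}h(Y+\sqrt t\zeta)=\frac12\|\mathbb E[\zeta|Y+\sqrt t\zeta]\|^2$.
- **The EPI** [19]. For independent $A,A'$ with finite entropies, $h\big((A+A')/\sqrt2\big)\ge\frac12\big(h(A)+h(A')\big)$.
- **Concavity in signal-to-noise ratio** [20]. The function $s\mapsto I(X;\sqrt sX+\zeta)$ is concave and vanishes at zero.

### A. The Noiseless Region

Condition on $M_0$ and average each input over its private message. Mehler's formula then gives

$$\operatorname{Cov}(X_{1,i},X_{2,i}|M_0)\le\frac\rho2\sum_q\operatorname{Var}(X_{q,i}|M_0).$$

Put $\gamma=\frac1{2n}\sum_{q,i}\mathbb E\operatorname{Var}(X_{q,i}|M_0)\in[0,P]$. It follows that

$$\frac1n\sum_i\mathbb E\operatorname{Var}(Z_i|M_0)\le Q(1+\gamma),\qquad\frac1n\sum_i\operatorname{Var}Z_i\le Q(1+\gamma)+4(P-\gamma).$$

The variable $S_{+,i}$ is independent of the messages, $S_-^n$ and $S_+^{i-1}$. Hence $h(Z^n|M_0,M_1,M_2,S_-^n)\ge\frac n2\ln(2\pi eQ)$. Consequently,

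$$\tfrac1nI(M_1,M_2,S_-^n;Z^n|M_0)\qquad\text{and}\qquad\tfrac1nI(M_0,M_1,M_2,S_-^n;Z^n)$$

are bounded by the respective right sides of (2).

Since $S_-^n$ is independent of the messages, each mutual information is at least its message part plus $I(S_-^n;Z^n)$. The Gaussian rate-distortion bound gives $I(S_-^n;Z^n)\ge nR_s(D)-o(n)$. Fano's inequality, along a subsequence on which $\gamma$ converges, proves (2). For $D<D_{\min}$ we have $R_s(D)>\mathsf C(P)$, so the region is empty. This completes Theorem 1.

### B. Near Equality in the Entropy Power Inequality

Let $Y_1,Y_2$ be independent random vectors in $\mathbb R^n$ with finite second moments. Let $\zeta_1,\zeta_2$ be independent standard Gaussian vectors, independent of $(Y_1,Y_2)$, and put $\zeta=(\zeta_1+\zeta_2)/\sqrt2$. For $t>0$, define

$$a_q=\mathbb E[\zeta_q|Y_q+\sqrt t\zeta_q],\qquad\bar a=\frac{a_1+a_2}{\sqrt2},\qquad a=\mathbb E[\zeta|Y_1+Y_2+\sqrt{2t}\zeta],\qquad r=\bar a-a,$$

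$$K_q(t)=\mathbb E[a_qa_q^T],\qquad K(t)=\frac{K_1(t)+K_2(t)}2,\qquad F(t)=\mathbb E[rr^T],$$

$$\psi(t)=\frac12\sum_qh(Y_q+\sqrt t\zeta_q),\qquad\Delta(t)=h\Big(\frac{Y_1+Y_2}{\sqrt2}+\sqrt t\zeta\Big)-\psi(t).$$

Then $0\preceq K(t)\preceq\mathbf I$, and $\Delta(t)\ge0$ is the deficit in the EPI.

If both vectors are Gaussian with covariance $\Sigma$, then $F=0$ and $K(t)=t(\Sigma+t\mathbf I)^{-1}$. Eigenvalues near one thus mark directions in which the laws are thin at noise level $t$. The next lemma shows that a small deficit forces similar behavior in general.

**Lemma 2.** *For every $t>0$, with $K=K(t)$ and $F=F(t)$,*

$$t\psi'(t)=\tfrac12\operatorname{tr}K,\qquad\int_t^\infty\operatorname{tr}F(s)\frac{ds}s\le2\Delta(t), \tag{10}$$

$$K(2t)\succeq K-F, \tag{11}$$

$$\operatorname{tr}K(2t)\ge\operatorname{tr}K+\tfrac12\operatorname{tr}(K-K^2)-32\sqrt{\operatorname{tr}K\,\operatorname{tr}F}. \tag{12}$$

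*Proof.* By the tower property, $a$ is the conditional mean of $\bar a$ given $Y_1+Y_2+\sqrt{2t}\zeta$. The vectors $a_1,a_2$ are independent and centered. Therefore

$$\mathbb E[aa^T]=\mathbb E[a\zeta^T]=K-F.$$

De Bruijn's identity gives the formula for $\psi'$ and also $t\Delta'(t)=-\frac12\operatorname{tr}F$. Since $\Delta\ge0$, (10) follows.

The conditional mean of $\zeta$ given the pair $(Y_1+\sqrt{2t}\zeta,Y_2)$ has second-moment matrix $K_1(2t)$. This pair determines $Y_1+Y_2+\sqrt{2t}\zeta$. Hence $K_1(2t)\succeq K-F$. The same holds for $K_2(2t)$, which proves (11).

For (12), expand $a_q$ in Hermite polynomials of $\zeta_q$, with $Y_q$ fixed:

$$a_q=c_q+H_q\zeta_q+g_q.$$

The vector $c_q$ and matrix $H_q$ are functions of $Y_q$, with $\mathbb EH_q=K_q$. The term $g_q$ contains the degrees two and higher.

Let $\mathsf P$ denote conditional expectation given $(Y_1,Y_2,\zeta)$. Since $a$ is a function of these variables, $\|\bar a-\mathsf P\bar a\|\le\|r\|$. The operator $\mathsf P$ preserves Hermite degree. The degree-one part of $\bar a-\mathsf P\bar a$ is $(H_1-H_2)(\zeta_1-\zeta_2)/(2\sqrt2)$. Also, $g_1$ and $g_2$ are orthogonal, and $\|\mathsf Pg_q\|^2\le\frac14\|g_q\|^2$ by Mehler's formula. Thus

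$$\|r\|^2\ge\tfrac14\mathbb E|H_1-H_2|_F^2+\tfrac14\big(\|g_1\|^2+\|g_2\|^2\big).$$

By independence,

$$\mathbb E|H_1-H_2|_F^2=\sum_q\mathbb E|H_q-K_q|_F^2+|K_1-K_2|_F^2\ge\sum_q\mathbb E|H_q-K|_F^2.$$

We conclude that

$$a_q=c_q+K\zeta_q+e_q,\qquad\|e_1\|^2+\|e_2\|^2\le4\|r\|^2. \tag{13}$$

Now estimate $\zeta$ from $(Y_1+\sqrt{2t}\zeta,Y_2)$ by

$$\begin{aligned}\phi_1&=\sqrt2(\mathbf I+K)^{-1}(\sqrt2a-c_2)\\&=\sqrt2(\mathbf I+K)^{-1}(a_1+K\zeta_2)+\sqrt2(\mathbf I+K)^{-1}(e_2-\sqrt2r).\end{aligned}\tag{14}$$

Define $\phi_2$ symmetrically. Optimality of the conditional mean gives

$$\operatorname{tr}K_q(2t)\ge2\langle\zeta,\phi_q\rangle-\|\phi_q\|^2.$$

Put $\chi=2\operatorname{tr}[(\mathbf I+K)^{-1}K]$. The first line of (14) shows that

$$\langle\zeta,\phi_q\rangle=2\operatorname{tr}[(\mathbf I+K)^{-1}(K-F)]\ge\chi-2\|r\|^2.$$

In the second line, the squared norm of the first term, averaged over $q$, is $2\operatorname{tr}[(\mathbf I+K)^{-2}(K+K^2)]=\chi$. By (13), that of the second term is at most $16\|r\|^2$. Hence

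$$\operatorname{tr}K(2t)\ge2\chi-4\|r\|^2-(\sqrt\chi+4\|r\|)^2=\chi-8\|r\|\sqrt\chi-20\|r\|^2.$$

Finally, $\|r\|^2=\operatorname{tr}F\le\operatorname{tr}K$ and $\chi\le2\operatorname{tr}K$. Together with $2x/(1+x)\ge x+x(1-x)/2$ on $[0,1]$, these give (12). ∎

### C. Structure of Good Codes

Let $N>0$. By fixing the best value of $M_0$, we may assume there is no common message. Put $M=(M_1,M_2)$ and omit the superscript $n$ on sequences. Define

$$\alpha=\frac12\ln(2\pi ebQ)-\frac{h(Z)}n+\sqrt N,\qquad\delta=\frac{h(Z|M)}n-\frac12\ln\big(2\pi e(Q+N)\big).$$

Strict causality gives $\delta\ge0$, and the definitions give

$$\tfrac1nI(M;Z)\le\mathsf C(P)+\sqrt N-\alpha-\delta. \tag{15}$$

Let $Y_q=(X_q+S_q)/\sqrt b$. Strict causality also gives $\|Y_q\|^2\le n$. Set

$$\kappa=\rho\bar\rho^{\,3}<\tfrac18,\qquad\varepsilon=2n\alpha/\kappa.$$

The next lemma shows that a code with small $\alpha$ is close to a fixed linear map.

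**Lemma 3.** *We have $\alpha\ge0$. There are a deterministic orthogonal matrix $O$ and a deterministic matrix $\Lambda$ of operator norm at most $2$ such that*

$$\frac12\sum_q\|Y_q-OS_q\|^2\le3\varepsilon,\qquad\frac12\sum_q\|S_q-\Lambda Y_q\|^2\le\varepsilon. \tag{16}$$

*Proof.* Take a full singular value decomposition

$$\frac12\sum_q\mathbb E[Y_qS_q^T]=\sum_{j=1}^ns_jv_ju_j^T.$$

Put $y_j=\frac12\sum_q\|v_j^TY_q\|^2$, so that $s_j^2\le y_j$ and $\sum_jy_j\le n$. Let $\theta_j=|\sqrt{y_j}-1|$ and $w_j=1-s_j^2/y_j$, with $w_j=1$ if $y_j=0$.

Fix $j$ and let $f_q(s)=\mathbb E[v_j^TY_q|S_q=s]$. Under standard Gaussian measure, $\bar f=(f_1+f_2)/2$ has squared norm at most $y_j$. Its degree-one part has squared norm $s_j^2$. By Mehler's formula,

$$\operatorname{Cov}(v_j^TY_1,v_j^TY_2)=\sum_{m\ge1}\rho^m\langle f_{1,m},f_{2,m}\rangle\le\sum_{m\ge1}\rho^m\|\bar f_m\|^2\le\rho s_j^2+\rho^2(y_j-s_j^2).$$

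With $\kappa_0=\rho\bar\rho/(1+\rho)$, this yields

$$\operatorname{Var}(v_j^TZ)\le bQ\big[y_j(1-\kappa_0w_j)+N\big].$$

Bound $h(Z)$ by the sum of the Gaussian entropies with these variances. Using $\ln(z+N)\le2(\sqrt z-1)+2\sqrt N$ and $\sum_jy_j\le n$, we obtain

$$\begin{aligned}2n\alpha&\ge\sum_j\Big(y_j+1-2\sqrt{y_j(1-\kappa_0w_j)}\Big)\\&\ge\sum_j\big(\theta_j^2+\kappa_0w_j\sqrt{y_j}\big)\ge\sum_j\big(\tfrac12\theta_j^2+\kappa w_j\big).\end{aligned}\tag{17}$$

The last step uses $\sqrt{y_j}\ge1-\theta_j$, $\;\kappa_0w_j\theta_j\le(\theta_j^2+\kappa_0^2w_j)/2$ and $\kappa_0(1-\kappa_0/2)\ge\kappa$.

Let $O=\sum_jv_ju_j^T$. The $j$-th contribution to the first error in (16) is

$$y_j+1-2s_j\le\theta_j^2+2(1+\theta_j)w_j\le2\theta_j^2+3w_j.$$

By (17), these contributions sum to at most $3\varepsilon$.

Let $\Lambda=\sum_j\beta_ju_jv_j^T$, where $\beta_j=s_j/y_j\le2$ if $y_j\ge1/4$, and $\beta_j=0$ otherwise. The $j$-th contribution to the second error is $w_j$ in the first case. In the second case it is $1\le\theta_j^2/(2\kappa)$. Again (17) gives the claim. ∎

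Write $S_q=\sqrt\rho\,W+\sqrt{\bar\rho}\,\Gamma_q$, where $W,\Gamma_1,\Gamma_2$ are independent standard Gaussian vectors. Given $U=(M,W)$, the vectors $Y_1,Y_2$ are independent, so Lemma 2 applies to their conditional laws. From now on, $K(t)$ and $F(t)$ are functions of $U$, while $\psi(t)$ and $\Delta(t)$ are averaged over $U$.

A code that is close to linear in the sense of (16) cannot have many directions that remain thin at a large noise level.

**Lemma 4.** *Let $\Pi$ be an orthogonal projection depending on $U$, and put $k=\mathbb E\operatorname{tr}\Pi$. If $\tau>0$ and $\mathbb E\operatorname{tr}[\Pi(\mathbf I-K(\tau))]\le\mu$, then*

$$\sqrt{\bar\rho}\,k\le\sqrt{\varepsilon k}+2\sqrt{\tau\mu k}+\frac{6k}{\sqrt\tau}. \tag{18}$$

*Proof.* The claim is immediate if $\varepsilon\ge k$, so assume $\varepsilon<k$. In this proof $q$ is uniform on $\{1,2\}$ and independent of everything else, and norms include the average over $q$.

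Choose, measurably in $U$, an orthogonal projection $\Pi'$ of the same rank as $\Pi$ with $\Pi'\Lambda(\mathbf I-\Pi)=0$. This is possible because $\Lambda(\mathbf I-\Pi)$ has rank at most $n-\operatorname{tr}\Pi$. Define

$$\Gamma'=\Pi'\Gamma_q,\qquad Y'=\Pi'(\Lambda Y_q-\sqrt\rho\,W)=\sqrt{\bar\rho}\,\Gamma'+\Pi'(\Lambda Y_q-S_q).$$

Then $\|\Gamma'\|^2=k$, and (16) gives

$$\|Y'\|\le2\sqrt k,\qquad\langle Y',\Gamma'\rangle\ge\sqrt{\bar\rho}\,k-\sqrt{\varepsilon k}. \tag{19}$$

Let $\tilde Y=Y_q+\sqrt\tau\zeta_q$, and let hats denote conditional means given $(\tilde Y,U,q)$. Since $Y_q-\hat Y_q=-\sqrt\tau(\zeta_q-\hat\zeta_q)$, we have $\|\Pi(Y_q-\hat Y_q)\|^2\le\tau\mu$. As $\Pi'\Lambda=\Pi'\Lambda\Pi$, it follows that $\|Y'-\hat Y'\|\le2\sqrt{\tau\mu}$.

The relative entropy of a law from the standard Gaussian is at least half the squared norm of its mean. Also, $\Gamma'$ and $\Gamma_q-\Gamma'$ are independent given $(U,q)$. Therefore

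$$\begin{aligned}\|\hat\Gamma'\|^2&\le2I(\Gamma';\tilde Y|U,q)\le2I(\Gamma';\tilde Y|\Gamma_q-\Gamma',U,q)\\&\le\frac1\tau\big\|Y_q-O(S_q-\sqrt{\bar\rho}\,\Gamma')\big\|^2\le\frac{(\sqrt{3\varepsilon}+\sqrt k)^2}\tau\le\frac{9k}\tau.\end{aligned}$$

The third inequality is the energy bound for a Gaussian channel. It applies because $S_q-\sqrt{\bar\rho}\,\Gamma'$ is determined by the conditioning variables. Finally,

$$\langle Y',\Gamma'\rangle=\langle Y'-\hat Y',\Gamma'\rangle+\langle Y',\hat\Gamma'\rangle\le2\sqrt{\tau\mu k}+6k/\sqrt\tau.$$

Combining this with (19) proves (18). ∎

### D. Analysis across Noise Levels

Let

$$\lambda=\liminf_{N\to0}\ \ln(1/N)\Big(1-\frac{C_\Sigma(D,N)}{\mathsf C(P)}\Big).$$

It is nonnegative by (15) and Fano's inequality, and finite by Section V. Take a sequence $N\to0$ attaining it. For each $N$, choose a code with $I(M;Z)\ge n(C_\Sigma(D,N)-\sqrt N)$. Put

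$$t_1=\frac N{2b},\qquad t_0=\frac1{\sqrt{\ln(1/N)}},\qquad L=\ln\frac{t_0}{t_1}\sim\ln\frac1N.$$

By (15),

$$(\alpha+\delta)L\le\frac\lambda2\ln b+o(1). \tag{20}$$

Below, $o(n)$ means $n$ times a quantity that vanishes as $N\to0$, whatever the blocklengths are.

*1) Entropy at level $t_1$.* Let $X_i=X_{1,i}+X_{2,i}$. For an independent standard Gaussian $\xi$, define

$$I_i(v)=I(X_i;X_i+\sqrt v\,\xi\,|\,M,Z^{i-1}).$$

Strict causality gives $n\delta=\sum_iI_i(Q+N)$.

The variable $Z_i-2\sqrt\rho\,W_i$ equals $X_i$ plus Gaussian noise of variance $2\bar\rho+N$, independent of $(X_i,M,Z^{i-1})$. Subtracting $2\sqrt\rho\,W_i$ and then dropping $W$ from the conditioning gives

$$h(Z|U)\le\frac n2\ln\big(2\pi e(2\bar\rho+N)\big)+\sum_iI_i(2\bar\rho+N).$$

By concavity in signal-to-noise ratio, the last sum is at most $n\delta(Q+N)/(2\bar\rho+N)\le2n\delta/\bar\rho$.

In the other direction, the chain rule with conditioning on past states and noises gives

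$$\psi(t_1)\ge\frac n2\ln\frac{2\pi e(2\bar\rho+N)}{2b}.$$

Since $\psi(t_1)+\Delta(t_1)=h(Z/\sqrt{2b}\,|U)$ and $\Delta\ge0$, we obtain

$$\Delta(t_1)\le\frac{2n\delta}{\bar\rho},\qquad\psi(t_1)=\frac n2\ln\frac{2\pi e\bar\rho}b+o(n). \tag{21}$$

*2) Entropy at levels $t_0$ and $2t_0$.* Let $t\in\{t_0,2t_0\}$. Given $U$, the vector $OS_q+\sqrt t\zeta_q$ is Gaussian with mean $\sqrt\rho\,OW$ and covariance $(\bar\rho+t)\mathbf I$. By convexity, the conditional relative entropy of $Y_q+\sqrt t\zeta_q$ from this law is at most $\|Y_q-OS_q\|^2/(2t)$. This is $o(n)$, because $\varepsilon=O(n/L)$ by (20).

The corresponding cross-entropy is

$$\frac n2\ln\big(2\pi(\bar\rho+t)\big)+\frac{\|Y_q-\sqrt\rho\,OW\|^2+nt}{2(\bar\rho+t)},$$

and $\|Y_q-\sqrt\rho\,OW\|^2=n\bar\rho+o(n)$ by (16). Hence

$$\psi(t)=\frac n2\ln(2\pi e\bar\rho)+o(n),\qquad t\in\{t_0,2t_0\}. \tag{22}$$

*3) The thin directions.* Write $\int f$ for $\int_{t_1}^{t_0}f(t)\,dt/t$. Equations (10), (21) and (22) give

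$$\int\mathbb E\operatorname{tr}K=n\ln b+o(n),\qquad\int\mathbb E\operatorname{tr}F=o(n).$$

They also give

$$\int\mathbb E[\operatorname{tr}K(2t)-\operatorname{tr}K(t)]\le2\big(\psi(2t_0)-\psi(t_0)\big)=o(n).$$

Integrating (12) and applying the Cauchy–Schwarz inequality therefore yields

$$\int\mathbb E\operatorname{tr}(K-K^2)=o(n). \tag{23}$$

Let $\Pi_t$ project onto the eigenspaces of $K(t)$ with eigenvalues above $1/2$. Both $|\operatorname{tr}\Pi_t-\operatorname{tr}K|$ and $\operatorname{tr}[\Pi_t(\mathbf I-K)]$ are at most $2\operatorname{tr}(K-K^2)$. Define

$$k(t)=\mathbb E\operatorname{tr}\Pi_t,\qquad\mu(t)=\mathbb E\operatorname{tr}[\Pi_t(\mathbf I-K(t))]+\sum_{j\ge0}\mathbb E\operatorname{tr}F(2^jt).$$

Iterating (11) shows that

$$\mathbb E\operatorname{tr}[\Pi_t(\mathbf I-K(2^jt))]\le\mu(t)\qquad\text{for all }j\ge0. \tag{24}$$

Each noise level lies in at most $1+L/\ln2$ of the intervals $[2^jt_1,2^jt_0]$. By (10) and (23), $\int\mu\le o(n)+2(1+L/\ln2)\Delta(t_1)$. Using (20), (21) and $2/\ln2<3$, we conclude that

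$$\int k=n\ln b+o(n),\qquad\int\mu\le\frac{3\lambda}{\bar\rho}\,n\ln b+o(n),\qquad\varepsilon L\le\frac\lambda\kappa\,n\ln b+o(n). \tag{25}$$

*4) Combining the bounds.* Fix $\tau_0>0$. For small $N$, every $t\in[t_1,t_0]$ has a multiple $\tau=2^jt$ in $[\tau_0,2\tau_0)$ with $j\ge0$. By (24) and Lemma 4,

$$\sqrt{\bar\rho}\,k(t)\le\sqrt{\varepsilon k(t)}+2\sqrt{2\tau_0\mu(t)k(t)}+\frac{6k(t)}{\sqrt{\tau_0}}.$$

Integrate, apply the Cauchy–Schwarz inequality, and divide by $\int k$. In the limit, (25) gives

$$\sqrt{\bar\rho}\le\sqrt{\frac\lambda\kappa}+2\sqrt{\frac{6\tau_0\lambda}{\bar\rho}}+\frac6{\sqrt{\tau_0}}.$$

The infimum of the last two terms over $\tau_0$ is

$$2\sqrt{12\sqrt6}\,(\lambda/\bar\rho)^{1/4}\le11(\lambda/\bar\rho)^{1/4}.$$

Comparison with (3) shows that $\lambda\ge\ell(\rho)$, which is the left inequality in (4).

Finally, (3) implies $\ell(\rho)\le\rho$. Its second term therefore vanishes as $\rho\to0$, and so $\ell(\rho)/\rho\to1$. This completes the proof of Theorem 2. ∎

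## VII. Conclusion

For the symmetric Gaussian MAC with positively correlated, strictly causal states and no receiver noise, Theorem 1 gives the full C-D region, which strictly contains the region of [3]. Under a loose distortion constraint, Theorem 2 shows that the sum capacity approaches its noiseless value only at rate $1/\log(1/N)$.

The constants in (4) agree only as $\rho\to0$, and $\ell(\rho)$ has not been optimized. The exact constant for fixed $\rho$ remains open, as do unequal powers and the noisy channel with an active distortion constraint.

## References

[1] A. Sutivong, M. Chiang, T. M. Cover, and Y.-H. Kim, "Channel capacity and state estimation for state-dependent Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[2] C. Choudhuri, Y.-H. Kim, and U. Mitra, "Causal state communication," *IEEE Trans. Inf. Theory*, vol. 59, no. 6, 2013.

[3] X. Li, V. C. Andrei, U. J. Mönich, and H. Boche, "An achievable rate-distortion region for joint state and message communication over multiple access channels," arXiv:2409.17950, 2024.

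[4] X. Li, Y. Chen, V. C. Andrei, A. Djuhera, U. J. Mönich, and H. Boche, "A simultaneous decoding approach to joint state and message communications," arXiv:2501.11133, 2025.

[5] A. Lapidoth and B. Ni, "Rates and nearly-lossless state over a multi-access channel with causal state information," arXiv:2610.41860, 2026.

[6] A. Lapidoth and Y. Steinberg, "The multiple-access channel with causal side information: Common state," *IEEE Trans. Inf. Theory*, vol. 59, no. 1, 2013.

[7] A. Lapidoth and Y. Steinberg, "The multiple-access channel with causal side information: Double state," *IEEE Trans. Inf. Theory*, vol. 59, no. 3, 2013.

[8] M. Li, O. Simeone, and A. Yener, "Multiple access channels with states causally known at transmitters," *IEEE Trans. Inf. Theory*, vol. 59, no. 3, 2013.

[9] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback—I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, vol. 12, no. 2, 1966.

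[10] A. Lapidoth and M. Wigger, "On the AWGN MAC with imperfect feedback," *IEEE Trans. Inf. Theory*, vol. 56, no. 11, 2010.

[11] A. Lapidoth and S. Tinguely, "Sending a bivariate Gaussian over a Gaussian MAC," *IEEE Trans. Inf. Theory*, vol. 56, no. 6, 2010.

[12] Y.-H. Kim, A. Lapidoth, and T. Weissman, "The Gaussian channel with noisy feedback," in *Proc. IEEE ISIT*, 2007.

[13] A. Lapidoth and M. Wigger, "A necessary condition for the transmissibility of correlated sources over a MAC," in *Proc. IEEE ISIT*, 2016.

[14] N. M. Blachman, "The convolution inequality for entropy powers," *IEEE Trans. Inf. Theory*, vol. 11, no. 2, 1965.

[15] L. D. Brown, "A proof of the central limit theorem motivated by the Cramér–Rao inequality," in *Statistics and Probability: Essays in Honor of C. R. Rao*. North-Holland, 1982.

[16] R. Eldan and D. Mikulincer, "Stability of the Shannon–Stam inequality via the Föllmer process," *Probab. Theory Related Fields*, vol. 177, 2020.

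[17] Y. Jiang, W. W. Hager, and J. Li, "The geometric mean decomposition," *Linear Algebra Appl.*, vol. 396, 2005.

[18] A. D. Wyner, "The rate-distortion function for source coding with side information at the decoder—II: General sources," *Information and Control*, vol. 38, 1978.

[19] A. Dembo, T. M. Cover, and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, vol. 37, no. 6, 1991.

[20] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.
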